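\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}

\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{adversary}{Adversary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\Adv}{\mathsf{Adv}}
\newcommand{\stab}{\epsilon_{\mathrm{stable}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Membership Leakage Without Overfitting:\\
The Optimal Advantage of Undetectable Substitution Attacks}
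\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A model can reveal who was in its training set even though it generalizes
well. Yeom, Giacomelli, Fredrikson, and Jha proved this by altering an
arbitrary stable learning rule so that a colluding adversary can infer
membership. Their alteration leaves the model class, weakens the stability
guarantee, and can be detected. They asked whether a malicious algorithm can
leak membership through models that are indistinguishable from honest ones.

This paper answers the question quantitatively. We consider attacks that only
choose the random seed and that leave its distribution exactly uniform on every
dataset. For every learning algorithm, we determine the best membership
advantage of such an attack, up to the leakage of the honest algorithm, the
probability of resampling a training point, and $O(\sqrt{\log n/n})$. It is an
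explicit function of the model's surprisal per training point. We then give a
polynomial-time attack that uses the learning algorithm as a black box. Its
advantage is governed by the number $r$ of directions in which the seed moves
the model's predictions, and its dependence on $r$ is optimal up to a constant
factor in $r$.
\end{abstract}

\section{Introduction}

Models are often trained on sensitive records with software that the data owner
did not write. The author of that software may later query the model, and may
wish to learn whether a particular person was in the training set. This is
\emph{membership inference}~\cite{Shokri17}. A cautious owner might check that
the model generalizes, inspect its weights, or repeat the training run from the
logged random choices. We study how much can leak when all these checks succeed.

Yeom et al.~\cite{Yeom18} showed that the first check is not enough. Their
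Theorem~4 starts from a learning rule with stability rate $\stab(n)$, a loss
bounded by $B$, and $d$-bit inputs that determine their $m$-bit labels. It
overwrites up to $kn$ predictions with keyed values and obtains a rule and an
adversary with
\begin{equation}\label{eq:yeom}
\text{stability rate}\quad \stab(n)+knB2^{-d}+\mu,
\qquad\text{advantage}\quad 1-\mu-2^{-mk}.
\end{equation}
Here $\mu$ is the probability that a fresh point falls in the training set. The
altered model need not be one that the original rule could produce. Yeom et al.\
proposed studying the threat as an \emph{algorithm substitution
attack}~\cite{BPR14} and left open whether it can be made undetectable.

Later membership attacks by malicious training code are effective in practice,
but the evidence for their stealth is empirical~\cite{SS19,CP25}. General
substitution attacks from cryptography are provably undetectable, but the
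efficient ones carry only logarithmically many bits per output~\cite{BL17}. That
is too little to expose a constant fraction of $n$ records through one model.

\paragraph{The optimal undetectable attack}
We call a substitution undetectable if, on every dataset, its output has exactly
the honest distribution. It then has the same model class, accuracy, and
stability rate as the honest algorithm. Let $\iota$ be the surprisal of the
honest model given the dataset, and let $\alpha(h)$ be the largest total
variation distance between two distributions whose relative entropy is at most
$h$. Theorem~\ref{thm:main} shows that \emph{the best advantage of an
undetectable substitution is $\E\alpha(\iota/n)$}, up to $\mu$, the leakage of
the honest algorithm, and $O(\sqrt{\log n/n})$. The advantage
in~\eqref{eq:yeom} is reached as soon as the model has slightly more than $kmn$
bits of min-entropy.

\paragraph{Arbitrary stable rules}
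A deterministic algorithm has no undetectable substitute other than itself, so
some predictions must change. Theorem~\ref{thm:all} treats this setting, which
is that of~\eqref{eq:yeom}. It removes both additive terms from the stability
rate, and it requires neither a bounded loss nor inputs that determine their
labels. On large domains it changes about $kmn/(d+m)$ predictions in place of
$kn$, and we give a nearly matching lower bound.

\paragraph{Efficient attacks}
The optimal attack takes exponential time, and entropy alone cannot make a
generic attack efficient. Theorem~\ref{thm:efficient} identifies a property that
does. If the coins of the algorithm move its predictions in effectively $r$
directions, then \emph{a polynomial-time undetectable substitution has advantage
of order $\sqrt{r/n}$ when $r\le n$, and $1-e^{-\Omega(r/n)}$ when $r\gg n$},
up to small additive terms. The trainer only runs the honest algorithm on seeds
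of its choice. The adversary needs only a key and the answers to a fixed list of
queries. We verify the property for algorithms whose coins have bounded
influence and for ensembles whose members make weakly correlated predictions
across inputs.

\paragraph{Summary}
The construction of Yeom et al.\ shows that small generalization error does not
rule out membership leakage. We show that, for sufficiently randomized
algorithms, even the entire joint distribution of data, seed, and model does not
rule it out, and we determine how much randomness is required.

\section{Background}

We first recall membership advantage and stability, and then collect the facts
from information theory that the proofs use. Entropies are in nats, $|\cdot|$ is
the Euclidean norm on vectors, and $\|\cdot\|$ is the operator norm.

\subsection{Notation and preliminaries}

Data points $z=(x,y)$ lie in a finite set $\X\times\Y$. The training set is
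$S=(z_1,\dots,z_n)\sim\D^n$, and $z'\sim\D$ is an independent point. We write
$\D(S)$ for the mass of the set of points occurring in $S$, and
$\mu=\Pr[z'\in S]=\E\D(S)$. To deal with repetitions, we fix $n$ dummy points
outside $\X\times\Y$. The set $\bar S$ consists of the distinct points of $S$
and enough dummies to make $|\bar S|=n$. Keys are defined on dummies as well as
on real points.

A learning algorithm is a deterministic map $A(S;\xi)$, where the \emph{seed}
$\xi$ is uniform on a finite set. The seed comprises all random choices made in
training, such as initialization, batch order, and added noise. The output $W$
lies in a finite set $\W$ and is whatever the adversary gets to see: the weights,
the prediction function, or the answers to some queries. We call it the model,
and put
\[
P_S(w)=\Pr_\xi[A(S;\xi)=w],\qquad \iota=\ln\frac1{P_S(W)} .
\]
Thus $\E\iota$ is the conditional entropy $H(W\mid S)$.

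As in the colluding construction of~\cite{Yeom18}, the trainer and the adversary
may share a \emph{key} $K$, drawn independently of the data. We follow the proof
given there in treating keyed functions as truly random, and in counting the key
as part of the trainer's randomness.

\begin{definition}[Membership advantage~\cite{Yeom18}]
If an adversary declares $z$ a member with probability $f(K,W,z)$, its advantage is
\[
\Adv=\E\Big[\frac1n\sum_{i=1}^n f(K,W,z_i)-f(K,W,z')\Big].
\]
\end{definition}

\subsection{Stability and information}

Let $S^{(i)}$ be $S$ with $z_i$ replaced by $z'$. An algorithm is
\emph{on-average-replace-one (ARO) stable} with rate $\stab(n)\ge0$ for a loss
$\ell$ if
\[
\frac1n\sum_{i=1}^n\E\big[\ell(A(S^{(i)}),z_i)-\ell(A(S),z_i)\big]\le\stab(n).
\]
The left-hand side depends on $A$ only through the distributions $P_S$.

We measure the leakage of the honest algorithm by
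\[
\eta=\frac1n\sum_{i=1}^n\eta_i,\qquad
\eta_i=\E\TV\big(\mathrm{Law}(z_i\mid z_{<i},W),\,\D\big).
\]
This is the best advantage against $A$ of an adversary who has no key but is
told $i$ and $z_{<i}=(z_1,\dots,z_{i-1})$. Since $(z_{<i},z',A(S))$ and
$(z_{<i},z_i,A(S^{(i)}))$ have the same law, $\eta_i\le\E\TV(P_S,P_{S^{(i)}})$.
In particular, $\eta\le e^\epsilon-1$ under $\epsilon$-differential privacy.

Let $\kl(a\|b)$ be the relative entropy between Bernoulli distributions, and define
\[
\alpha(h)=\max\{a-b:\ 0\le b\le a\le1,\ \kl(a\|b)\le h\}.
\]
This is the sharp form of Pinsker's inequality~\cite{FHT03}. Since $\kl$ is
jointly convex, $\alpha$ is concave. It is nondecreasing and $\alpha(0)=0$, so it
is also subadditive. The choice $a=1$ and the inequalities of Pinsker and
Bretagnolle--Huber give
\begin{equation}\label{eq:alpha}
1-e^{-h}\le\alpha(h)\le\min\big\{\sqrt{h/2},\ 1-\tfrac12e^{-h}\big\}.
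\end{equation}
By data processing, $\E_Pf-\E_Qf\le\alpha(\KL(P\|Q))$ for every $[0,1]$-valued
$f$. The $z_i$ are independent, so the individual-sample argument
of~\cite{BZV20} gives, for every trainer and adversary,
\begin{equation}\label{eq:info}
\Adv\le\frac1n\sum_{i=1}^n\alpha\big(I(z_i;K,W)\big)
\le\alpha\big(I(S;K,W)/n\big).
\end{equation}

\section{Undetectable Substitution Attacks}\label{sec:optimal}

\begin{definition}[Undetectable substitution]
An \emph{undetectable substitution} for $A$ is a distribution of keys and a
randomized algorithm $\tilde A$ such that, for every fixed $S$, the output
$\tilde A(K,S)$ has law $P_S$. It is a \emph{seed substitution} if it computes a
seed $\xi$, uniform for every fixed $S$, and returns $A(S;\xi)$. We write
$\Adv^*(A)$ for the supremum of the advantage over all undetectable
substitutions and all adversaries.
\end{definition}

An auditor without the key learns nothing about whether a seed substitution took
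place, even if the auditor chooses the dataset, sees the seed, and repeats the
computation. The same holds for any number of adaptively chosen runs, provided
that each run has a distinct public tag, such as a version number, and that
different tags select independent keys. Section~\ref{sec:reuse} considers runs
without tags.

Our main result is Theorem~\ref{thm:main}. For $0<\gamma<1$, put
\[
h_n(\gamma)=n\ln\frac1\gamma+1+\ln\ln\frac{n+1}{\gamma}.
\]

\begin{theorem}\label{thm:main}
Let $A$, $\D$, and $n$ be arbitrary, and let $\Delta_n=3\sqrt{\ln(n+1)/n}$.
\begin{enumerate}
\item[(a)] We have
\[
\E\alpha(\iota/n)-\mu-\Delta_n\ \le\ \Adv^*(A)\ \le\ \E\alpha(\iota/n)+\eta+\Delta_n .
\]
\item[(b)] If $P_S(w)\le e^{-h_n(\gamma)}$ for all $S$ and $w$, then
$\Adv^*(A)\ge(1-\mu)(1-\gamma)$.
\item[(c)] We have $\Adv^*(A)\le\alpha(H(W\mid S)/n)+\eta$. In particular,
advantage $1-\gamma$ requires $H(W\mid S)\ge n\ln\frac1{2(\gamma+\eta)}$.
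\end{enumerate}
The lower bounds are achieved by seed substitutions and adversaries that do not
depend on $\D$.
\end{theorem}

With $\gamma=2^{-mk}$, part~(b) gives at least the advantage in~\eqref{eq:yeom}
without changing the distribution of the model. Part~(a) gives a complete answer
along any sequence of problems with $n\to\infty$ and $\mu,\eta\to0$.
By~\eqref{eq:alpha}, the optimal advantage tends to $0$ if and only if
$\iota/n\to0$ in probability, and it tends to $1$ if and only if
$\iota/n\to\infty$ in probability. The term $\eta$ cannot be omitted, because an
algorithm that outputs $S$ has $\iota=0$ and advantage $1-\mu$.

The attack does more than disclose the seed to the adversary. It succeeds even
when $A$ ignores its data, in which case an honest seed would reveal nothing.

\subsection{An optimal attack}

The key assigns a random set of points to each possible model. The trainer
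favors models whose set contains unusually many training points. It does so by
an exponential race~\cite{LE18}, which preserves the law of the model exactly.

\begin{algo}[Race]\label{alg:race}
Independently for each $w\in\W$, the key contains a density $\beta_w$, drawn from
a fixed distribution on $[0,1]$, and a set $B_w$ that includes each point
independently with probability $\beta_w$. On input $S$:
\begin{enumerate}
\item Compute the scores $s_w=|B_w\cap\bar S|/n-\beta_w$. They are i.i.d.; let
$s$ denote an independent copy.
\item Draw independent $R_w$ uniformly from $[0,1]$, and set
$U_w=\Pr_s[s>s_w]+R_w\Pr_s[s=s_w]$ and $E_w=-\ln(1-U_w)$.
\item Let $W$ minimize $E_w/P_S(w)$ over the support of $P_S$. Return $W$, with
a seed drawn uniformly from $\{\xi:A(S;\xi)=W\}$.
\end{enumerate}
\end{algo}

\begin{adversary}[Set test]\label{adv:set}
Declare $z$ a member if and only if $z\in B_W$.
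\end{adversary}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Fix $S$. The $U_w$ are independent and uniform, so the $E_w$ are independent
exponential variables of mean one. Hence $W\sim P_S$, and
$T=\min_wE_w/P_S(w)$ is exponential of mean one and independent of $W$. The seed
is therefore uniform. We also have
\begin{equation}\label{eq:race}
U_W\le E_W=e^{-\iota}T,\qquad\text{and}\qquad
s_W<c\ \Longrightarrow\ U_W\ge\Pr[s\ge c]\quad\text{for every }c.
\end{equation}
Almost surely, $s_w$ is a fixed nonincreasing function of $E_w$. Since
$E_W\le T$, it follows that $\E[s_W\mid W]\ge\E s=0$.

The choice of $W$ depends on the key only through the densities and the counts
$|B_w\cap\bar S|$. By symmetry, each point of $S$ is accepted with probability
$\E|B_W\cap\bar S|/n$. Each real point outside $S$ is accepted with probability
$\E\beta_W$. Averaging over $S$ gives
\begin{equation}\label{eq:score}
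\Adv=\E\big[(1-\D(S))\,\E[s_W\mid S]\big].
\end{equation}

For (b), take all densities equal to $\beta=\gamma n/(n+1)$, so that
$\beta^n\ge\gamma^n/e$. If $\bar S\not\subseteq B_W$, then \eqref{eq:race} with
$c=1-\beta$ gives
\[
T\ge e^{\iota}\beta^n\ge\ln\frac{n+1}{\gamma}.
\]
This has probability at most $\gamma/(n+1)$. Thus
$\E[s_W\mid S]\ge1-\gamma/(n+1)-\beta=1-\gamma$, and \eqref{eq:score} proves~(b).

For (a), let the densities be uniform on $\{0,1/n,\dots,1\}$. We claim that
\begin{equation}\label{eq:tail}
\Pr[s\ge\alpha(h)-2/n]\ge\frac{e^{-nh}}{(n+1)^2}\qquad\text{for all }h\ge0.
\end{equation}
Let $(a,b)$ attain $\alpha(h)$. Round $a$ down and $b$ up to multiples $a'$ and
$b'$ of $1/n$. If $b'\le a'$, then $\kl(a'\|b')\le h$, and the claim follows from
the standard bound
$\Pr[\mathrm{Bin}(n,b')=na']\ge e^{-n\kl(a'\|b')}/(n+1)$. Otherwise
$\alpha(h)<2/n$, and the claim follows because $s=0$ whenever the density is zero.

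Now condition on $S$ and $W$, and put $h=\max\{0,\iota-3\ln(n+1)\}/n$. If $h>0$
and $T<n+1$, then $U_W<e^{-nh}/(n+1)^2$, so \eqref{eq:race} and \eqref{eq:tail}
give $s_W\ge\alpha(h)-2/n$. Since $|s_W|\le1$,
\[
\E[s_W\mid S,W]\ge\alpha(h)-2/n-2e^{-(n+1)}\ge\alpha(h)-3/n .
\]
This also holds when $h=0$, because the left-hand side is nonnegative. By
subadditivity and~\eqref{eq:alpha},
$\alpha(h)\ge\alpha(\iota/n)-\sqrt{3\ln(n+1)/(2n)}$. The two error terms sum to
at most $\Delta_n$ for $n\ge3$, and \eqref{eq:score} gives $\Adv\ge\E s_W-\mu$.
For $n\le2$ we have $\Delta_n>1$, and the bound is trivial.
\end{proof}

\subsection{Bounds from entropy}

For the converse, we separate what the model reveals by itself from what the key
adds. The second part is limited by the surprisal. To obtain
$\E\alpha(\iota/n)$, which can be much smaller than $\alpha(\E\iota/n)$, we
condition on an approximate value of the surprisal.

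\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Fix an undetectable substitution and an adversary $f$. The pair $(S,W)$ has its
honest law. Since $K$ is independent of $S$, every set $\mathcal K$ of keys satisfies
$\Pr[K\in\mathcal K\mid S,W]\le\Pr[K\in\mathcal K]/P_S(W)$. Therefore
$\KL(\mathrm{Law}(K\mid S,W)\,\|\,\mathrm{Law}(K))\le\iota$. Let $J$ be any
function of $(S,W)$. Mutual information is at most the average relative entropy
to any fixed reference law, so
\begin{equation}\label{eq:key}
I(K;S\mid W,J=j)\le I(K;S,W\mid J=j)\le\E[\iota\mid J=j].
\end{equation}

Draw $z_i^*$ from $\mathrm{Law}(z_i\mid z_{<i},W,J)$, conditionally independently
of $K$. Given $J=j$, the relative entropy between the laws of $(K,z_{<i},W,z_i)$
and $(K,z_{<i},W,z_i^*)$ is a conditional mutual information. Thus
\[
\E f(K,W,z_i)-\E f(K,W,z_i^*)\le
\sum_j\Pr[J=j]\,\alpha\big(I(K;z_i\mid z_{<i},W,J=j)\big).
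\]
The triangle inequality and Pinsker's inequality give
\[
\E f(K,W,z_i^*)-\E f(K,W,z')\le\E\TV\big(\mathrm{Law}(z_i\mid z_{<i},W,J),\D\big)
\le\eta_i+\sqrt{I(J;z_i\mid z_{<i},W)/2}.
\]
Add these bounds and average over $i$. By concavity, the chain rule,
and~\eqref{eq:key},
\[
\Adv\le\sum_j\Pr[J=j]\,\alpha\big(\E[\iota\mid J=j]/n\big)+\eta+\sqrt{H(J)/(2n)} .
\]
A constant $J$ gives the first statement of (c), and \eqref{eq:alpha} gives the
second.

For (a), take $J=\lceil n\,\alpha(\iota/n)\rceil\in\{0,\dots,n\}$. The mean of
$\iota$ on the event $J=j$ is at most its largest value there, so
$\alpha(\E[\iota\mid J=j]/n)\le j/n$. The sum is therefore at most
$\E\alpha(\iota/n)+1/n$. Finally, $1/n+\sqrt{\ln(n+1)/(2n)}\le\Delta_n$.
\end{proof}

\subsection{Arbitrary stable rules}

We return to the setting of~\eqref{eq:yeom}. Models are functions $\X\to\Y$ with
$|\Y|\ge2$, and the loss $\ell(w,(x,y))$ depends on $w$ only through $w(x)$. For
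$1\le t\le|\X|/2$, let
\[
M_t=\binom{|\X|}{t}(|\Y|-1)^t
\]
be the number of ways to change exactly $t$ predictions.

\begin{theorem}\label{thm:all}
Let $A$ be any rule, deterministic or not, that is ARO-stable with rate
$\stab(n)$. If $\ln M_t\ge h_n(\gamma)$, there is a keyed rule that changes $t$
predictions of $A(S)$, is ARO-stable with the same rate $\stab(n)$, and admits an
adversary with advantage at least $(1-\mu)(1-\gamma)$.

Conversely, if $A$ is constant, a keyed rule that changes at most $t$
predictions can have advantage $1-\gamma$ only if
$\ln M_t\ge n\ln\frac1{2\gamma}-\ln(t+1)$.
\end{theorem}

\begin{proof}
Let $A^+$ run $A$ and then apply one of the $M_t$ changes uniformly at random.
On any dataset, each of its outputs has probability at most $1/M_t$. Put
$\lambda=t|\Y|/(|\X|(|\Y|-1))\le1$. At any fixed $x$, the prediction of $A^+$ is
distributed as that of $A$ with probability $1-\lambda$, and as a uniform label
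with probability $\lambda$. The uniform part contributes equally to the two terms
in the definition of ARO stability. Hence the stability gap of $A^+$ is
$1-\lambda$ times that of $A$. Now apply Theorem~\ref{thm:main}(b) to $A^+$.

For the converse, the output lies in a fixed set of at most $(t+1)M_t$ models.
Thus $I(S;K,W)=I(S;W\mid K)\le\ln((t+1)M_t)$, and we apply \eqref{eq:info}
and~\eqref{eq:alpha}.
\end{proof}

For $|\X|=2^d$ and $|\Y|=2^m$ we have $\log_2M_t\ge t(d+m-1-\log_2t)$. When
$d\gg\log(kn)$, the advantage in~\eqref{eq:yeom} therefore needs only about
$\lceil kmn/(d+m)\rceil$ changed predictions. This saving has a computational
price: our adversary reads the whole prediction function, while that of Yeom et
al.\ makes $k$ queries.

\subsection{Reusing a key}\label{sec:reuse}

A little more entropy removes the need for tags, at the cost of making
undetectability statistical instead of exact. The method is rejection sampling,
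as in~\cite{HLA02,BJK15}.

\begin{theorem}\label{thm:reuse}
Suppose that $P_S(w)\le\rho\beta^n$ for all $S$ and $w$, where $0<\beta,\rho<1$.
There is a stateless keyed trainer with advantage at least
$(1-\mu)(1-\beta)-e^{-1/\rho}$ such that any $q$ adaptively chosen runs under one
key are within total variation distance $2q^2\rho$ of honest runs.
\end{theorem}

\begin{proof}
Use sets $B_w$ of density $\beta$ and Adversary~\ref{adv:set}. The trainer samples
from $P_S$ conditioned on $S\subseteq B_w$, and from $P_S$ itself if no model in
the support qualifies. The support has at least $1/(\rho\beta^n)$ elements, so
the latter case has probability at most $e^{-1/\rho}$. Points outside $S$ are
accepted with probability $\beta$. This gives the advantage.

We may assume that the auditor is deterministic. Fix a possible honest transcript
$(S_j,w_j)_{j\le q}$ in which the $w_j$ are distinct. Let $n_j$ be the number of
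distinct points in $S_j$, and let $Z_j=P_{S_j}(\{w:S_j\subseteq B_w\})$. Let
$\mathcal E$ be the event that $S_j\subseteq B_{w_j}$ for all $j$. It has
probability $\prod_j\beta^{n_j}$, and it involves only $q$ of the sets, so
$\E[Z_j\mid\mathcal E]\le\beta^{n_j}(1+q\rho)$. The function
$(Z_j)_j\mapsto\prod_jZ_j^{-1}$ is convex on the positive orthant. By Jensen's
inequality, the ratio of the subverted to the honest probability of the
transcript is at least
\[
\E\Big[\prod_j\frac{\beta^{n_j}}{Z_j}\,\Big|\,\mathcal E\Big]\ge(1+q\rho)^{-q}\ge1-q^2\rho .
\]
An honest transcript repeats a model with probability at most $q^2\rho$. Adding
the two errors completes the proof.
\end{proof}

\section{Efficient Substitution Attacks}\label{sec:efficient}

Algorithm~\ref{alg:race} searches over all models. We now choose the seed one
coin at a time, in polynomial time. The difficulty is that the adversary never
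sees the coins. It sees only some predictions of the final model, each of which
may depend on all the coins in a complicated way.

In this section $\xi\in\{-1,1\}^N$. We count real arithmetic, Gaussian sampling,
and evaluation of the keyed random function as unit-cost operations.

A \emph{probe} is a fixed map $\varphi$ from models to unit vectors in $\R^p$.
Given $S$, put
\[
F=\varphi(A(S;\xi)),\qquad \bar F=\E_\xi F,\qquad
\nu_S=\E_\xi|F-\bar F|^2=1-|\bar F|^2 .
\]
The basic example is the \emph{label probe}. It queries $u$ fixed inputs,
concatenates the one-hot encodings of the predicted labels, and divides by
$\sqrt u$. For this probe, $\nu_S$ is the expected fraction of the queries on
which two independent training runs disagree.

Reveal the coins in some order, fixed or uniformly random, and number them in
that order. The effect of coin $t$ on the expected final probe is
\[
v_t=\tfrac12\big(\E[F\mid\xi_{<t},\xi_t=1]-\E[F\mid\xi_{<t},\xi_t=-1]\big).
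\]
It depends on the earlier coins, and telescoping gives
$F-\bar F=\sum_t\xi_tv_t$. The matrix $V=\sum_tv_tv_t^\top$ has mean $\Cov(F)$.
It has small norm when these effects point in many directions.

\begin{definition}[Spread]
The pair $(A,\varphi)$ is \emph{$(\nu,\sigma,\delta)$-spread} if $\nu_S\ge\nu$ and
$\|V\|\le\sigma^2$ with probability at least $1-\delta$ over $S\sim\D^n$, the
order, and a uniform seed. We call $r=\nu^2/\sigma^2$ its \emph{effective rank}.
\end{definition}

\begin{theorem}\label{thm:efficient}
Let $n\ge2$, $\nu,\sigma>0$, and $0<\delta<1$. If $(A,\varphi)$ is
$(\nu,\sigma,\delta)$-spread, there are a seed substitution and an adversary with
\[
\Adv\ \ge\ \max\Big\{\erf\Big(\sqrt{\frac r{72n}}\Big)-\frac1{4n},\ \
1-2e^{-r/(72n)}\Big\}-\mu-2\delta .
\]
The substitution makes $O(N^3\ln(2N/\delta)/\min\{\nu,\sigma\}^2)$ calls to $A$
and $\varphi$, and its remaining work is polynomial in this number, $n$, and $p$.
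The adversary evaluates $\varphi$ once and computes one inner product. The seed
is exactly uniform for every $S$, whether or not the spread condition holds.
\end{theorem}

\subsection{Steering the seed}

The key assigns a Gaussian vector to each point. The trainer sums these vectors
over the training set to obtain a target $G$. It then makes a sequence of noisy
linear measurements of $G$ and uses their signs as coins. The measurements are
arranged to be independent of one another, so the coins are uniform. They are
also arranged so that the conditional mean of $G$ moves in the same direction as
the conditional mean of $F$. At the end, $F$ is correlated with $G$, and hence
with each of its summands.

\begin{algo}[Steering]\label{alg:steer}
The key consists of independent vectors $g(z)\sim\mathcal N(0,I_p)$. On input $S$,
choose the order and set
\[
R_0=G=\frac1{\sqrt n}\sum_{z\in\bar S}g(z),\qquad \Sigma_0=I_p,\qquad
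\epsilon=\frac{\min\{\nu,\sigma\}}{20N}.
\]
For $t=1,\dots,N$:
\begin{enumerate}
\item Estimate $v_t$ by an average $\hat v_t$ over
$O(\epsilon^{-2}\ln(2N/\delta))$ fresh random completions of $(\xi_{<t},1)$ and
$(\xi_{<t},-1)$.
\item Let $a_t=\hat v_t/(1.05\sigma)$. If $\Sigma_{t-1}-a_ta_t^\top$ is not
positive semidefinite, reset $a_t$ to $0$. Let $b_t=\Sigma_{t-1}^+a_t$, where
$\Sigma^+$ denotes the pseudoinverse.
\item Draw a fresh $\zeta_t\sim\mathcal N(0,1)$, and set
\[
\chi_t=\ip{b_t}{R_{t-1}}+\sqrt{1-\ip{a_t}{b_t}}\;\zeta_t,\qquad \xi_t=\sign\chi_t .
\]
\item Set $R_t=R_{t-1}-\chi_ta_t$ and $\Sigma_t=\Sigma_{t-1}-a_ta_t^\top$.
\end{enumerate}
Return $A(S;\xi)$.
\end{algo}

\begin{adversary}[Correlation test]\label{adv:corr}
Declare $z$ a member if and only if $\ip{\varphi(W)}{g(z)}>\theta$, where
$\theta=\frac16\sqrt{r/n}$.
\end{adversary}

\begin{proof}[Proof of Theorem~\ref{thm:efficient}]
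Fix $S$. Let $\omega$ consist of the order and all randomness used in Step~1.
Then $a_t$ and $\Sigma_t$ are functions of $(\omega,\xi_{<t})$. Since
$a_ta_t^\top\preceq\Sigma_{t-1}$, we have $\Sigma_{t-1}b_t=a_t$ and
$\ip{a_t}{b_t}\le1$, so Step~3 is well defined.

\emph{The seed is uniform.}
We show by induction that $R_t\sim\mathcal N(0,\Sigma_t)$ given
$(\omega,\chi_1,\dots,\chi_t)$. This holds for $t=0$. Given $(\omega,\chi_{<t})$,
the pair $(R_{t-1},\chi_t)$ is centered and jointly Gaussian, with
\[
\Var\chi_t=b_t^\top\Sigma_{t-1}b_t+1-\ip{a_t}{b_t}=1,\qquad
\Cov(R_{t-1},\chi_t)=\Sigma_{t-1}b_t=a_t .
\]
Thus $R_t$ is conditionally independent of $\chi_t$ and has covariance $\Sigma_t$,
which completes the induction. The computation also shows that the $\chi_t$ are
independent standard Gaussians, independent of $\omega$. In particular, $\xi$ is
uniform and independent of $\omega$.

\emph{The law of the target given the seed.}
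Condition on $(\omega,\xi)$. This fixes $F$, every $a_t$, and $\Sigma_N$. In the
identity
\[
\ip FG=\sum_t\xi_t\ip F{a_t}\,|\chi_t|+\ip F{R_N},
\]
the $|\chi_t|$ are absolute values of independent standard Gaussians, and
$R_N\sim\mathcal N(0,\Sigma_N)$ is independent of them. Moreover,
$\sum_t\ip F{a_t}^2+F^\top\Sigma_NF=|F|^2=1$. Hence $\ip FG$ is distributed as a
$1$-Lipschitz function of a standard Gaussian vector. Its variance is at most
one, and its mean is
\[
\kappa=\sqrt{2/\pi}\,\Big\langle F,\sum_t\xi_ta_t\Big\rangle .
\]

\emph{The mean is large.}
Call $(S,\omega,\xi)$ good if $\nu_S\ge\nu$, $\|V\|\le\sigma^2$, and
$|\hat v_t-v_t|\le\epsilon$ for all $t$. By the bounded differences inequality,
an average of $q$ i.i.d.\ vectors of norm at most one is farther than
$q^{-1/2}+c$ from its mean with probability at most $e^{-qc^2/2}$. So, with a
suitable constant in Step~1, each estimate fails with probability at most
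$\delta/N$. As $\xi$ is uniform and independent of $(S,\omega)$, the triple is
good with probability at least $1-2\delta$.

For a good triple, the matrix with columns $\hat v_t$ has norm at most
$\sigma+\sqrt N\epsilon\le1.05\sigma$. Thus no $a_t$ is reset, and
$\sum_t\xi_t\hat v_t$ is within $\nu/20$ of $F-\bar F$. Because $F$ is a unit
vector,
\[
\ip F{F-\bar F}\ge1-|\bar F|\ge\frac{1-|\bar F|^2}2\ge\frac\nu2 .
\]
It follows that
\[
\kappa\ge\sqrt{\frac2\pi}\cdot\frac{\nu/2-\nu/20}{1.05\,\sigma}
\ge\frac{\sqrt r}3=2\theta\sqrt n .
\]

\emph{The test.}
For $z$ in $S$ we can write $g(z)=G/\sqrt n+\sqrt{1-1/n}\,G'$, where $G'$ is
standard Gaussian and independent of $G$ and of the trainer's private randomness.
Given a good triple, the test statistic therefore has the form
\[
\Gamma=\ip FG/\sqrt n+\sqrt{1-1/n}\;\zeta,
\]
with $\zeta\sim\mathcal N(0,1)$ independent of $\ip FG$. This is again a
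$1$-Lipschitz function of a standard Gaussian vector, and its mean is at least
$2\theta$. Gaussian concentration gives $\Pr[\Gamma>\theta]\ge1-e^{-\theta^2/2}$.

For the other bound, let $\Phi$ be the standard normal distribution function.
Integrating out $\zeta$ gives
\[
\Pr[\Gamma>\theta]=\E\Phi\Big(\frac{\ip FG-\theta\sqrt n}{\sqrt{n-1}}\Big)
\ge\Phi(\theta)-\frac1{8(n-1)}\ge\Phi(\theta)-\frac1{4n}.
\]
Here the argument of $\Phi$ has mean at least $\theta$ and variance at most
$1/(n-1)$, and we applied Taylor's theorem at that mean with $|\Phi''|\le1/4$.

For $z$ outside $S$, the vector $g(z)$ is independent of $F$, so the statistic is
standard normal. The fresh point $z'$ is thus accepted with probability at most
$\mu+1-\Phi(\theta)$. The theorem follows from
$1-\Phi(\theta)\le e^{-\theta^2/2}$, $2\Phi(\theta)-1=\erf(\theta/\sqrt2)$, and
$\theta^2/2=r/(72n)$.
\end{proof}

\subsection{Influence and ensembles}

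We give two sufficient conditions for spread that make no reference to
conditional expectations. Both use the following form of the Ahlswede--Winter
bound~\cite{AW02}.

\begin{lemma}\label{lem:matrix}
Let $X_1,X_2,\dots$ be a finite adapted sequence of positive semidefinite
$p\times p$ matrices. Suppose that $\|X_l\|\le b$ and
$\|\E[X_l\mid\mathrm{past}]\|\le c_l$ for constants $b,c_l$. Then
$\|\sum_lX_l\|\le2\sum_lc_l+b\ln(p/\delta)$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
We have $e^{X_l/b}\preceq I+2X_l/b$. Applying the Golden--Thompson inequality one
step at a time gives $\E\tr\exp(\sum_lX_l/b)\le p\prod_l(1+2c_l/b)$. Now apply
Markov's inequality.
\end{proof}

\paragraph{Bounded influence}
The \emph{influence matrix} $D(\xi)$ has one column for each coin $i$, namely half
the difference between the values of $F$ with $\xi_i$ set to $1$ and to $-1$.

\begin{theorem}\label{thm:influence}
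Suppose that $\nu_S\ge\nu$ and $\|D(\xi)\|\le L$ for all $S$ and $\xi$. For every
$0<\delta<1$, Theorem~\ref{thm:efficient} applies with
\[
r=\frac{\nu^2}{L^2\ln(e^2N^2p/\delta)} .
\]
\end{theorem}

\begin{proof}
Use a uniformly random order. Given the indices and values of the first $t-1$
coins, the conditional mean $\bar D$ of $D(\xi)$ has norm at most $L$. The vector
$v_t$ is a uniform choice among the $N-t+1$ columns of $\bar D$ that belong to
unrevealed coins. Hence $|v_t|\le L$ and
$\E[v_tv_t^\top\mid\mathrm{past}]\preceq\bar D\bar D^\top/(N-t+1)$.
Lemma~\ref{lem:matrix} gives $\|V\|\le L^2(2+2\ln N+\ln(p/\delta))$ with
probability at least $1-\delta$.
\end{proof}

For a given amount of variation between runs, the guarantee improves as the
algorithm becomes less sensitive to its individual coins.

\paragraph{Ensembles}
Suppose that $A$ averages the predictions of $M$ independent runs of a base
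learner, as in random forests and deep ensembles. The base learner may depend on
its coins in an arbitrary way. Fix queries $x_1,\dots,x_u$, and let
$U\in[-1,1]^u$ be the predictions of one base model on them.

\begin{theorem}\label{thm:ensemble}
Suppose that $\tr\Cov(U)\ge\tau u$ and $\|\Cov(U)\|\le\lambda$ for every $S$, where
$\tau>0$. There is a probe that uses only the $u$ averaged predictions and for
which, given any $0<\delta<1$, Theorem~\ref{thm:efficient} applies with
\[
\nu=\frac\tau3,\qquad
\sigma^2=\frac{4\lambda}u+\frac{3\ln(4M/\delta)\ln(4u/\delta)}M .
\]
\end{theorem}

Thus, for constant $\tau$ and $\lambda$, it takes $O(n)$ queries and
$O(n\log^2n)$ ensemble members to bring the advantage within any fixed constant
of $1-\mu$.

\begin{proof}
Identify $\mathbb C^u$ with $\R^{2u}$, and use the probe
$\varphi(w)=u^{-1/2}\big(e^{\mathrm i\sqrt M\,w(x_j)}\big)_{j\le u}$. For one
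member put $\psi=(e^{\mathrm iU_j/\sqrt M})_{j\le u}$ and $c_j=\E\psi_j$. Then
$\sqrt u\,F$ is the coordinatewise product of $M$ independent copies
$\psi^1,\dots,\psi^M$.

Let $U'$ be an independent copy of $U$. Since $\cos x\le1-x^2/3$ for $|x|\le2$,
\[
|c_j|^2=\E\cos\frac{U_j-U_j'}{\sqrt M}\le1-\frac{2\Var U_j}{3M}.
\]
As $\Var U_j\le1$, this gives
$1-|c_j|^{2M}\ge1-e^{-2\Var U_j/3}\ge\frac13\Var U_j$. Averaging over $j$ shows
that $\nu_S\ge\tau/3$.

Reveal the coins member by member. Let $Q_l=\sum_t\tilde v_t\tilde v_t^\top$ be
the analogue of $V$ for $\psi^l$ as a function of its own coins. Member $l$
contributes $X_l=\Lambda_lQ_l\Lambda_l^\top/u$ to $V$, where $\Lambda_l$
multiplies coordinate $j$ by $c_j^{M-l}\prod_{l'<l}\psi_j^{l'}$. This map has norm
at most one and is determined by the earlier members. The matrix $Q_l$ is
independent of those members and has mean $\Cov(\psi)$. We have
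$|\psi-\mathbf 1-\mathrm iU/\sqrt M|\le\sqrt u/(2M)$, so
\[
\|\E[X_l\mid\mathrm{past}]\|\le\frac{\|\Cov(\psi)\|}u
\le\frac{2\lambda}{uM}+\frac1{2M^2}.
\]

It remains to bound the individual $X_l$, which we do by Khasminskii's moment
argument. Since $|\psi-\mathbf 1|^2\le u/M$, orthogonality of martingale
increments gives $\E[\sum_{t'\ge t}|\tilde v_{t'}|^2\mid\xi_{<t}]\le u/M$ for every
$t$. Also,
\[
(\tr Q_l)^k\le k!\sum_{t_1\le\dots\le t_k}|\tilde v_{t_1}|^2\cdots|\tilde v_{t_k}|^2 .
\]
Each $\tilde v_t$ is determined by $\xi_{<t}$. Conditioning repeatedly, starting
with the last index, gives $\E(\tr Q_l)^k\le k!\,(u/M)^k$. Hence
$\E\exp(M\tr Q_l/(2u))\le2$. With probability at least $1-\delta/2$, every member
therefore satisfies $\tr Q_l\le2u\ln(4M/\delta)/M$.

Replace $X_l$ by zero when this bound fails. Its conditional mean can only
decrease, and its norm is now at most $2\ln(4M/\delta)/M$. Apply
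Lemma~\ref{lem:matrix} with $p=2u$ and failure probability $\delta/2$. With
probability at least $1-\delta$,
\[
\|V\|\le\frac{4\lambda}u+\frac1M+\frac{2\ln(4M/\delta)\ln(4u/\delta)}M\le\sigma^2.\qedhere
\]
\end{proof}

\subsection{Limits of efficient attacks}

The last result shows that the dependence on $r$ in Theorem~\ref{thm:efficient}
is optimal, and that its hypothesis cannot be replaced by high entropy. The
second part adapts the known lower bounds for black-box
steganography~\cite{DIRR09,BL17}.

\begin{theorem}\label{thm:limits}
\begin{enumerate}
\item[(a)] For every positive integer $r$, there is an algorithm whose label
probe is spread with $\delta=0$ and effective rank $r$, and for which
\[
\Adv^*(A)\le\min\big\{\sqrt{(r\ln2)/n},\ 1-\tfrac12\,4^{-r/n}\big\}.
\]
\item[(b)] Let $A(S;\xi)=\mathcal O(\xi)$, where $\mathcal O:\{-1,1\}^N\to\W$ is a
uniformly random function independent of the key and the data. Suppose that a
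trainer chooses a seed after at most $q$ calls to $A$, and that the adversary
sees only the key, the model, and the challenge point. On average over
$\mathcal O$, the advantage is at most $\sqrt{\ln(q+1)/(2n)}$.
\end{enumerate}
\end{theorem}

If $|\W|\gg4^N$, the function in (b) is injective with high probability. The
surprisal is then $N\ln2$, the largest value possible.

\begin{proof}
For (a), let $A$ ignore its data, label $u=2r$ fixed inputs by independent fair
coins, and predict a constant elsewhere. The vectors $v_t$ are orthogonal, with
$|v_t|^2=1/(2u)$. Thus $\nu=1/2$, $\sigma^2=1/(2u)$, and the effective rank is $r$.
Since $\eta=0$ and $H(W\mid S)=2r\ln2$, the bound follows from
Theorem~\ref{thm:main}(c) and~\eqref{eq:alpha}.

For (b), draw independent uniform models $W_1,\dots,W_{q+1}$ in advance. Use them
in turn to answer distinct calls, including the final evaluation on the chosen
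seed. The released model is $W_J$ for some index $J\le q+1$. The list and the key
are jointly independent of $S$, so $I(S;K,W)\le H(J)\le\ln(q+1)$. Apply
\eqref{eq:info} and~\eqref{eq:alpha}.
\end{proof}

\section{Related Work}

\subsection{Privacy and malicious training}

The closest result is Theorem~4 of Yeom et al.~\cite{Yeom18}, from which we take
the advantage measure and the idea of a trainer and an adversary who share a key.
Song et al.~\cite{SRS17} encode training data in weights and in the labels of
synthetic inputs. Song and Shokri~\cite{SS19} and Chen and
Pattabiraman~\cite{CP25} modify training to encode membership while maintaining
accuracy. Others amplify leakage by poisoning data~\cite{Tramer22} or pre-trained
weights~\cite{Wen24}. These works demonstrate attacks on real networks. They do
not prove that the distribution of the model is preserved, nor do they bound what
an attack that preserves it can achieve.

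Training randomness is a known attack surface~\cite{Shumailov21,PGG26}.
Goldwasser et al.~\cite{GKVZ22} tamper with it to plant white-box undetectable
backdoors in particular random-feature learners. Their backdoors let an attacker
change predictions, whereas our substitutions leak membership and apply to
general learning algorithms.

\subsection{Substitution attacks and steganography}

Bellare et al.~\cite{BPR14,BJK15} formalized substitution attacks on encryption.
Berndt and Li\'skiewicz~\cite{BL17} identified them with stegosystems, extended
them to general randomized algorithms, and showed that universal efficient
attacks embed only logarithmically many bits per output.
Theorem~\ref{thm:efficient} goes beyond that limit for spread algorithms by
resuming training from partially chosen seeds. It is well known that perfectly
secure steganography amounts to a coupling and that entropy limits its
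capacity~\cite{SW23}. Our race is the one in Li and El~Gamal's functional
representation~\cite{LE18}. It is also the basis of Aaronson's watermark for
language models; see~\cite{KTHL24}.

Estimating conditional expectations in order to tamper with coins online is an
idea used by Etesami et al.~\cite{EMM20}, whose aim is to bias the output. The
Gaussian update in Algorithm~\ref{alg:steer} is the innovation recursion familiar
from feedback coding~\cite{SK66}, and it is related to martingale embeddings of
random vectors~\cite{EMZ20}. The final inner-product test is of the kind used in
tracing attacks~\cite{DSSUV15}. Our contribution is to couple the innovation
recursion to the conditional expectations of a black-box learner, so that its
predictions carry the signal while its coins remain exactly uniform.

\subsection{Membership data structures}

A filter with false-positive rate $\gamma$ needs about $n\log_2(1/\gamma)$
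bits~\cite{CFGMW78}. Guo and Li~\cite{GL26} showed that, for general error
measures in a large universe, the optimal memory per element is the relative
entropy between the scores of members and non-members. The same quantity
underlies our function $\alpha$. A data structure is free to choose its
representation, however. In Theorem~\ref{thm:main}, the law of the output is
prescribed separately for every dataset, and its surprisal need not be
concentrated.

\section{Conclusion and Future Directions}

We strengthened the separation between overfitting and membership leakage due to
Yeom et al.\ and answered their question about indistinguishable models. When the
honest algorithm leaks little, the best undetectable advantage is determined by
the surprisal of the model per training point. When the coins move the
predictions in many more than $n$ directions, a polynomial-time attack achieves
nearly full advantage.

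These results also bear on defenses. Logging and replaying the random choices of
a run does not help if the trainer made those choices. If the owner can verify
the computation, it suffices to combine the trainer's seed by exclusive-or with
fresh bits drawn after that seed is fixed, since the model and data are then
jointly independent of the key. Theorem~\ref{thm:main}(c) also shows that an
algorithm verified to use only $N$ coins has optimal advantage at most its own
$\eta$ plus $\sqrt{N\ln2/(2n)}$.

Several questions remain. Our two bounds do not meet when the honest algorithm
already leaks substantially. The efficient attack needs a distinct tag for each
run, and we do not know whether it can be made stateless. It also needs many
training runs, and we have not measured the effective rank of practical learners.
Cheaper estimates of the vectors $v_t$ would make such an evaluation possible.
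They would not affect undetectability, which holds however the estimates are
computed from the data and the earlier coins.

\end{document}
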